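\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\HN}{\mathcal{H}_F^N}
\newcommand{\HS}{\mathcal{H}_F^S}
\newcommand{\hHS}{\widehat{\mathcal{H}}_F^S}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\hs}{\mathrm{HS}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\one}{\mathbf{1}}

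\begin{document}

\begin{center}
{\LARGE\bf When Stochastic Trends Hide Stationary Factors: Minimax Rates for Discretely Observed Functional Dynamic Factor Models\par}
\vskip 6mm
Claude. Autonomous unpublished manuscript
\end{center}

\begin{center}{\large\bf Abstract}\end{center}
A nonstationary functional dynamic factor model can be fitted by removing the stochastic trends and searching the residual curves for stationary factors. We determine how well any method can find these factors when each of $N$ curves on $[0,1]^d$ is recorded with noise at $m$ uniformly random points. We assume Gaussian linear factors, known numbers of factors, and H\"older loadings of known smoothness, $\alpha$ for the $r$ trends and $\gamma$ for the stationary factors. We obtain the minimax rate in probability for the stationary loading space, for every $m$. For bounded $m$ it is $N_*^{-\gamma/(2\gamma+d)}$, with $N_*=N$ if $\alpha\ge d/2$. If $\alpha<d/2$ and the trends start at zero, then $N_*$ is an occupation time of a random walk, and it reflects recurrence and transience: it equals $N^{1/2+\alpha/d}$ for $r=1$, $N^{2\alpha/d}\log N$ for $r=2$, and $N^{2\alpha/d}$ for $r\ge3$. If the trends start $N$ periods before the sample, uniformly consistent estimation is possible if and only if $m/N^{(d-4\alpha)/(2d+4\alpha)}\to\infty$. When this ratio tends to zero, the smallest total error of a test for the presence of stationary factors tends to $1/2$ with one trend, and to $1$ with two or more.

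\medskip\noindent
{\bf Some key words:} Functional cointegration; Functional dynamic factor model; Minimax lower bound; Occupation time; Sparse functional data.

\medskip\noindent
{\bf Short title:} Trends That Hide Stationary Factors

\section{Introduction}

Implied volatility surfaces, yield curves and electricity price curves are often described as combinations of a few fixed functions whose coefficients evolve over time \citep{Park2009,Hays2012,Liebl2013}. In such functional dynamic factor (FDF) models, some coefficients may be stochastic trends while the others are stationary. The trends are much larger, and so they are easier to find. This paper is about the stationary factors that lie beneath them.

\citet{MGG2020} proposed a sequential procedure for this situation. They estimate the loading space $\HN$ of the trends, subtract the fitted trends, and test the residual curves for serial dependence. If the test rejects, they estimate the stationary loading space $\HS$ from the residuals. Their consistency statement for $\HS$ (Corollary 4.4) concerns completely observed curves and has no rate. In their data application they suggest that the approach also serves for sparse observations. We ask how far this can be taken, by their method or by any other.

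The existing rates cover neighboring problems. With complete curves, \citet{Chang2016} and \citet{Seo2024} estimate the trend space at rate $N^{-1}$. With complete curves and no stochastic trends, \citet{Bathia2010} and \citet{Otto2026} estimate the loading space from autocovariances at rate $N^{-1/2}$. For discretely observed series, \citet{Park2009} bound the error of the fitted signal as the number of points per curve grows, and \citet{Rubin2020} study sparse stationary series. Minimax theory is well developed for independent curves \citep{Hall2006,Cai2011}, most completely by \citet{Yan2026}. There, with $d=1$ and $m\ge2$ points per curve, a leading eigenspace of smoothness $\gamma$ has the rate
\begin{equation}\label{usual}
N^{-1/2}+(Nm)^{-\gamma/(2\gamma+d)}.
\end{equation}
We know of no published minimax result for $\HS$ when trends are present and the curves are observed discretely.

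Since trend loadings are superconsistent with complete curves, one might expect that removing the trends is free and that \eqref{usual} holds for $\HS$. For Gaussian linear factors and a uniform random design, we prove that this is so when the trend loadings have smoothness $\alpha\ge d/2$, and that it can fail badly when $\alpha<d/2$. The reason is the following. From $Nm$ points, a trend loading cannot be learned to accuracy better than $(Nm)^{-\alpha/d}$. This error is multiplied by the trend, which grows to size $N^{1/2}$, and the product acts as additional noise. The stationary factors are therefore best seen at the times when the trends are near the origin.

We give matching upper and lower bounds for every $m$, for trends that start either at the beginning of the sample or $N$ periods earlier (Theorem \ref{T1}). With the first start, bounded $m$ and $\alpha<d/2$, the rate takes different forms for one, two, and three or more trends, as in P\'olya's recurrence theorem (Corollary \ref{C1}). With the second start and $\alpha<d/4$, uniform consistency requires polynomially many points per curve, however smooth the stationary loadings are (Corollary \ref{C2}). Below that sampling threshold we find the exact limiting error of the best test for the presence of stationary factors (Theorem \ref{T2}).

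Several ideas come from other settings. That a rough nuisance function can imitate noise is known from variance estimation and semiparametric theory \citep{Wang2008,Robins2009}, where smoothness $d/4$ is a threshold for the root-$N$ rate. Here $d/4$ is a threshold for consistency. That visits to a bounded set determine an effective sample size is known from nonlinear regression on integrated regressors \citep{Karlsen2001,ParkPhillips2001}. Our model is linear in the trends, and the occupation time enters only through the nuisance. Our estimator uses the difference estimator of survey sampling \citep{Cassel1976}, the least mean squares filter \citep{Widrow1960}, and refinement on fresh subsamples as in matrix completion \citep{Jain2013}.

Section \ref{Pre} collects notation and classical facts. Section \ref{Meth} describes the model and the estimator, and Section \ref{Prop} states the results. Section \ref{Disc} discusses their scope. Appendix A contains all proofs.

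\section{Preliminaries}\label{Pre}

Let $D=[0,1]^d$ and $\HH=L^2(D)$, with norm $\|\cdot\|$. For a vector $F$ of functions, $\|F\|^2=\sum_k\|F_k\|^2$, and operators act on each coordinate. We write $|\cdot|$ for the Euclidean norm of a vector or matrix, $\|\cdot\|_\hs$ for the Hilbert--Schmidt norm, and $\Pi_\UU$ for the orthogonal projector on $\UU$. The distance between subspaces of equal finite dimension is
\[
\delta(\UU,\mathcal V)=2^{-1/2}\|\Pi_\UU-\Pi_{\mathcal V}\|_\hs=\|(I-\Pi_\UU)V\|,
\]
where $V$ is any orthonormal basis of $\mathcal V$. If $U$ is an orthonormal basis of $\UU$, the principal angles give an orthogonal matrix $O$ with $\|U-OV\|\le\sqrt2\,\delta(\UU,\mathcal V)$.

Fix $\alpha,\gamma>0$, and let $\mathcal C^\alpha(L)$ be the ball of radius $L$ in the H\"older space of order $\alpha$ on $D$. Its elements are bounded by $L$. For real $J\ge1$, divide $D$ into $\lceil J^{1/d}\rceil^d$ congruent cubes, and let $P_J$ be the projector on the piecewise polynomials of degree at most $\max(\alpha,\gamma)$. Its kernel $\mathsf k_J$ satisfies $\sup_s\|\mathsf k_J(s,\cdot)\|^2\le CJ$. Also, $\|f-P_Jf\|\le CJ^{-\alpha/d}$ on $\mathcal C^\alpha(L)$, and likewise for $\gamma$.

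Let $B$ be a standard Brownian motion in $\mathbb R^r$, and let $\tau(x)=\int_0^N\one\{|B(t)|\le x\}\,\mathrm dt$. For $0<x\le N^{1/2}$,
\begin{equation}\label{occ}
\E\tau(x)\asymp xN^{1/2}\ \ (r=1),\qquad x^2\log(eN/x^2)\ \ (r=2),\qquad x^2\ \ (r\ge3).
\end{equation}
Let $\Lambda_T$ be the time that $B$ spends in the unit ball before $T$. \citet{KR1953} proved that, as $T\to\infty$, $\Lambda_T/T^{1/2}$ has a half-normal limit law if $r=1$, and $\Lambda_T/\log T$ has an exponential limit law if $r=2$. It follows that
\begin{equation}\label{tight}
\lim_{A\to\infty}\ \sup_{N,x}\ \PP\{\tau(x)<\E\tau(x)/A\}=0 .
\end{equation}
Both \eqref{occ} and \eqref{tight} are derived in Appendix A.

Finally, a real variable $\xi$ with density $\mathsf p$ has Fisher information $\kappa(\xi)=\int(\mathsf p')^2/\mathsf p$. We use that $\kappa(c\xi)=\kappa(\xi)/c^2$, and that adding an independent variable does not increase $\kappa$.

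\section{Methodology}\label{Meth}

\subsection{\textit{Model setting}}

There are $K=r+q$ factors: $r\ge1$ trends $\beta_n\in\mathbb R^r$ and $q\ge0$ stationary factors $z_n\in\mathbb R^q$. We observe $(S_{nj},Y_{nj})$, $1\le n\le N$, $1\le j\le m$, where
\begin{equation}\label{model}
Y_{nj}=X_n(S_{nj})+e_{nj},\qquad X_n=f_n+\varepsilon_n,\qquad f_n=\beta_n^\top F+z_n^\top G .
\end{equation}
Here $m=m_N\ge1$ is an arbitrary sequence of integers. The loading spaces are $\HN=\mathrm{span}\{F_1,\dots,F_r\}$ and $\HS=\mathrm{span}\{G_1,\dots,G_q\}$.

\begin{assumption}\label{A1}
The functions $F_1,\dots,F_r,G_1,\dots,G_q$ are orthonormal, $F_k\in\mathcal C^\alpha(L)$, and $G_k\in\mathcal C^\gamma(L)$.
\end{assumption}

\begin{assumption}\label{A2}
The $S_{nj}$ are i.i.d.\ uniform on $D$. The $e_{nj}$ are i.i.d.\ and centered, with variance at most $L$. The $\varepsilon_n$ are i.i.d.\ centered continuous random functions with $\sup_s\E\varepsilon_n(s)^2\le L$. These three families and the factor process are mutually independent.
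\end{assumption}

\begin{assumption}\label{A3}
We have $(\Delta\beta_n^\top,z_n^\top)^\top=\sum_{j\ge0}\Theta_ju_{n-j}$, where the $u_n$ are i.i.d.\ standard normal in $\mathbb R^K$ and $\sum_j(1+j)|\Theta_j|\le L$. The long-run covariance $\Omega$ of $\Delta\beta_n$ and the matrices $C_h=\E z_{n+h}z_n^\top$ satisfy $\Omega\succeq I/L$ and $\sum_{h=1}^HC_hC_h^\top\succeq I/L$, for a fixed $H\ge1$.
\end{assumption}

The last condition separates the stationary factors from the white noise $\varepsilon_n$, whose covariance is unknown. The trends and the stationary factors may be correlated. The initial condition is $\beta_{-N_0}=0$, and we distinguish two cases.

\textit{Case (i)}: $N_0=0$, so the trends start with the sample.

\textit{Case (ii)}: $N_0=N$, so the sample is the second half of their history.

In either case, $\mathcal P_q$ denotes the class of models that satisfy Assumptions \ref{A1}--\ref{A3}. The quantities $d,r,q,H,\alpha,\gamma,L$ are fixed and known. The constants $c,C>0$, and those implied by $\asymp$, depend only on them. Limits are taken as $N\to\infty$, and statements in probability are uniform over $\mathcal P_q$.

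Three quantities appear throughout:
\begin{equation}\label{weights}
\begin{gathered}
a=\min\{(Nm)^{\alpha/d},N^{1/2}\},\qquad \mu(x)=\frac{ma^2}{(x\vee a)^2},\\
w_J(x)=\min\{1,\mu(x)/J\}\,\min\{1,\mu(x)\}.
\end{gathered}
\end{equation}
Informally, trends of size at most $a$ can be removed at no cost, and a curve whose trend has size $x$ is worth $\mu(x)$ points instead of $m$. A lagged product needs one curve at resolution $J$ and a neighbor at a fixed resolution, which accounts for the two factors of $w_J$. Note that $1/w_J\asymp(1+J/\mu)(1+1/\mu)$, that $\mu(x)$ and $w_J(x)$ change by bounded factors when $x\vee a$ does, and that $a$ exceeds a positive power of $N$.

\subsection{\textit{Removal of the nonstationary factors}}

Smoothing the raw observations would leave a sampling error proportional to $|\beta_n|$. We therefore smooth prediction errors. For a predictor $g$ of $f_n$, put
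\[
T_n(g,J)=P_Jg+\frac1m\sum_{j=1}^m\{Y_{nj}-g(S_{nj})\}\,\mathsf k_J(S_{nj},\cdot).
\]
Let $\E^\circ$ denote expectation given the factors. For fixed $g$, conditioning first on $\varepsilon_n$ gives
\begin{equation}\label{T}
\E^\circ T_n(g,J)=P_Jf_n,\qquad \E^\circ\|T_n(g,J)-P_Jf_n\|^2\le C\Big\{1+\frac Jm\big(1+\|f_n-g\|^2\big)\Big\}.
\end{equation}

The predictors come from a recursion. Let $\UU$ be an $r$-dimensional space with orthonormal basis $U$. Put $R=L\sqrt r$, and let $\widetilde U(s)$ be the point nearest to $U(s)$ in the ball of radius $R$ about the origin. The \emph{filter based on $\UU$} along the times $n_1<n_2<\cdots$ is
\[
y_1=0,\qquad g_{n_i}=y_i^\top\widetilde U,\qquad y_{i+1}=y_i+R^{-2}\{Y_{n_i1}-g_{n_i}(S_{n_i1})\}\,\widetilde U(S_{n_i1}),
\]
provided that $\int_D\widetilde U\widetilde U^\top\succeq I/4$. Otherwise we set every $g_{n_i}=0$.

Algorithm \ref{Alg1} alternates between filtering and updating $\UU$. With $p=H+5$, it uses the disjoint sets $\mathcal T_k=\{n\le N:\ n\text{ is an odd multiple of }2^{k-1}p\}$, $k\ge1$.

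\begin{algorithm}[ht]
\caption{Removal of the trends}\label{Alg1}
\begin{algorithmic}[1]
\State Put $k_N=\lceil2(\log_2N)^{1/2}\rceil$, and let $\UU_{k_N+1}$ be any $r$-dimensional space of polynomials. Perform steps 2--4 for $k=k_N,\dots,1$.
\State Run the filter based on $\UU_{k+1}$ along $\mathcal T_k$.
\State Let $\overline T_k(J)$ be the $r$-vector whose $l$th coordinate is the mean of $N^{-1/2}T_n(g_n,J)$ over $n\in\mathcal T_k\cap((l-1)N/r,\,lN/r]$.
\State If $k\ge2$, let $\UU_k$ be an $r$-dimensional space containing the coordinates of $\overline T_k(4^{-k}a^{d/\alpha})$.
\State Return $\UU_2$, and the projectors $\Pi_J^\perp$ on the orthogonal complement of the coordinates of $\overline T_1(J)$.
\end{algorithmic}
\end{algorithm}

\subsection{\textit{Estimation of the stationary loading space}}

Call the times $ip+1,\dots,ip+p$ \emph{frame} $i$, for $i\ge0$. Group the frames into consecutive \emph{blocks} of $\ell=\lceil\log^2N\rceil$ frames. Discard the first block and any incomplete last block, and let $\mathcal I$ be the set of remaining frames. Algorithm \ref{Alg2} computes residual autocovariances, weighting each block according to the size of its trend. It uses a resolution $J\ge J_0$, where $J_0$ is a constant specified in Lemma \ref{Lpilot}.

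\begin{algorithm}[ht]
\caption{Estimator of $\HS$}\label{Alg2}
\begin{algorithmic}[1]
\State In each block, let $\widehat x$ be the $\lceil\ell/(4R^2)\rceil$th largest of the $\ell$ values $|Y_{ip+1,1}|$. Give its frames the weight $\widehat w_i=w_J(\widehat x)$. Put $\widehat W=\sum_{i\in\mathcal I}\widehat w_i$.
\State Run two separate filters based on $\UU_2$, along $\{ip+2\}_{i\ge0}$ and along $\{ip+3\}_{i\ge0}$.
\State With $t_i=ip+4$, form the residual curves
\[
Z_{i0}=\Pi_{J_0}^\perp T_{t_i}(g_{ip+3},J_0),\qquad Z_{ih}=\Pi_J^\perp T_{t_i+h}(g_{ip+2},J),\quad 1\le h\le H.
\]
\State Define $\widehat\Gamma:\HH^H\to\HH$ by $\widehat\Gamma(x_1,\dots,x_H)=\widehat W^{-1}\sum_{i\in\mathcal I}\widehat w_i\sum_{h=1}^H\langle Z_{i0},x_h\rangle Z_{ih}$.
\State Let $\hHS$ be spanned by $q$ leading eigenfunctions of $\widehat\Gamma\widehat\Gamma^*$.
\end{algorithmic}
\end{algorithm}

To test the hypothesis $r=K$ that there are no stationary factors, we let $J\to\infty$ and reject when
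\begin{equation}\label{test}
\widehat W\ge J\quad\text{and}\quad\|\widehat\Gamma\|_\hs\ge J^{-1/4}.
\end{equation}

\section{Estimation properties}\label{Prop}

Assumptions \ref{A1}--\ref{A3} hold throughout this section. We also take $L$ larger than a constant that depends on $d,r,q,\alpha,\gamma$, so that the classes contain the models of our lower bounds. The first result bounds the error in terms of the realized path of the trends.

\begin{proposition}\label{P1}
Let $J\ge J_0$ be nonrandom. In both cases, the following hold.

(a) With probability tending to one, $\widehat w_i\asymp w_J(|\beta_n|)$ for all $i\in\mathcal I$ and all times $n$ in the block of $i$.

(b) If $q=0$, then $\|\widehat\Gamma\|_\hs=\OP(\widehat W^{-1/2})$.

(c) If $q\ge1$ and $\widehat\rho=J^{-\gamma/d}+\widehat W^{-1/2}$, then $\delta(\hHS,\HS)=\OP(\widehat\rho)$ and $\|\widehat\Gamma\|_\hs\ge c-\OP(\widehat\rho)$.
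\end{proposition}

Thus $\widehat W$ plays the role of a sample size. Its nonrandom counterpart is
\[
W(J)=\int_0^N\E\,w_J(|B(t)|)\,\mathrm dt\ \ \text{in Case (i)},\qquad W(J)=N\,w_J(N^{1/2})\ \ \text{in Case (ii)}.
\]
The function $W(J)$ is continuous and nonincreasing, and $JW(J)$ is nondecreasing. Let $J_N\ge1$ solve $J^{2\gamma/d}=W(J)$, with $J_N=1$ if $W(1)<1$, and put
\[
\rho_N=J_N^{-\gamma/d}.
\]
Our main result is that $\rho_N$ is the minimax rate in probability.

\begin{theorem}\label{T1}
Let $q\ge1$. In both cases, and for every sequence $m$, the following hold.

(a) Algorithm \ref{Alg2} with $J=J_N\vee J_0$ satisfies
\[
\lim_{A\to\infty}\ \limsup_{N\to\infty}\ \sup_{\mathcal P_q}\ \PP\{\delta(\hHS,\HS)>A\rho_N\}=0 .
\]

(b) With the infimum taken over all estimators $\widetilde\HH$ of dimension $q$,
\[
\liminf_{N\to\infty}\ \inf_{\widetilde\HH}\ \sup_{\mathcal P_q}\ \PP\{\delta(\widetilde\HH,\HS)\ge c\rho_N\}\ge c .
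\]
\end{theorem}

For sparse data, including a single point per curve, the rate has a simple form.

\begin{corollary}\label{C1}
If $m$ is bounded, then $\rho_N$ is of exact order $N_*^{-\gamma/(2\gamma+d)}$. Here $N_*=N$ if $\alpha\ge d/2$, while for $\alpha<d/2$,
\[
N_*=\begin{cases}
N^{1/2+\alpha/d}&\text{in Case (i) with }r=1,\\
N^{2\alpha/d}\log N&\text{in Case (i) with }r=2,\\
N^{2\alpha/d}&\text{in Case (i) with }r\ge3,\\
\max\{1,N^{4\alpha/d-1}\}&\text{in Case (ii)}.
\end{cases}
\]
\end{corollary}

The next corollary says how densely the curves must be sampled. Put
\[
m_c=N^{(d-4\alpha)/(2d+4\alpha)}.
\]

\begin{corollary}\label{C2}
(a) If $(Nm)^{\alpha/d}\ge N^{1/2}$, then $\rho_N$ has the order \eqref{usual} in both cases.

(b) In both cases, $\rho_N=O(N^{-1/2})$ if and only if
\[
\max\big\{N^{d/(2\gamma)},\ N^{\{d-2\alpha+d^2/(2\gamma)\}/(d+2\alpha)}\big\}=O(m).
\]

(c) In Case (i), $\rho_N\to0$ for every $m$. In Case (ii), $\rho_N\to0$ if and only if $m/m_c\to\infty$.
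\end{corollary}

\begin{example}
Take $d=1$, $\gamma=2$ and $\alpha=1/5$. For bounded $m$, \eqref{usual} would give $N^{-0.4}$. In Case (i), the true rate is $N^{-0.28}$ with one trend, $N^{-0.16}(\log N)^{-0.4}$ with two, and $N^{-0.16}$ with three. In Case (ii), uniform consistency requires $m/N^{1/14}\to\infty$. The root-$N$ rate requires $m$ of order at least $N^{17/28}$, whereas $N^{1/4}$ suffices when the trend loadings are smooth.
\end{example}

Algorithm 2 of \citet{MGG2020} decides between $r=K$ and $r<K$ by a test on the residual curves. To measure how well this decision can be made, fix $q\ge1$ and let
\[
\mathcal R_N=\inf_{\text{tests}}\Big\{\sup_{\mathcal P_0}\PP(\text{reject})+\sup_{\mathcal P_q}\PP(\text{accept})\Big\}.
\]

\begin{theorem}\label{T2}
(a) In Case (i), and in Case (ii) with $m/m_c\to\infty$, we have $\mathcal R_N\to0$.

(b) In Case (ii) with $m/m_c\to0$, we have $\mathcal R_N\to1/2$ if $r=1$, and $\mathcal R_N\to1$ if $r\ge2$.
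\end{theorem}

\begin{remark}
The limits in (b) are the probabilities that $B$ avoids the origin on $[1,2]$. When a single trend crosses zero, the stationary factors become visible for a short time, and \eqref{test} detects them. With two or more trends, no test is asymptotically better than guessing, in the minimax sense.
\end{remark}

\section{Discussion}\label{Disc}

Under our assumptions, removing the trends from discretely observed curves costs nothing in rate once $(Nm)^{\alpha/d}\ge N^{1/2}$. This condition always holds if $\alpha\ge d/2$. Our negative results therefore concern trend loadings of H\"older order below $1/2$ for curves, below $1$ for surfaces, and below $3/2$ for three-dimensional fields. They show that continuity of the loadings, the only regularity imposed on them by \citet{MGG2020}, does not support a uniform theory for sparse data. The lower bounds hold even if the Brownian motion that drives the trends is revealed, so the difficulty comes from the loadings.

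The lower bounds carry over to any larger class of models. The upper bounds use Gaussian factors, a uniform design, a model without intercept, and known smoothness and numbers of factors. The sample splitting was chosen to keep the proofs short, and we have not examined finite-sample performance. Adaptation to unknown smoothness and an unknown design density remain open.

\section*{Appendix A. Proofs}

Throughout, $N$ is large, and $C_A$ denotes a constant that may also depend on a number $A\ge1$.

\medskip\noindent\textbf{Derivation of \eqref{occ} and \eqref{tight}:}
Integrating $\PP\{|B(t)|\le x\}\asymp\min(1,x^rt^{-r/2})$ gives \eqref{occ}. By scaling, $\tau(x)$ has the law of $x^2\Lambda_T$ with $T=N/x^2$. We have $\Lambda_T\ge\min(T,\varsigma)$, where $\varsigma>0$ is the exit time of the unit ball. Hence $\Lambda_T/\E\Lambda_T\ge\min(1,\varsigma/T_0)$ whenever $\E\Lambda_T\le T_0$. This covers bounded $T$, and all $T$ if $r\ge3$. For $r\le2$ and large $T$, use \eqref{occ} and the Kallianpur--Robbins limit laws, which have no atom at zero.\hfill$\Box$

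\medskip
We next represent the trends by a Brownian motion. Let $\Theta$ consist of the first $r$ rows of $\sum_j\Theta_j$, so that $\Omega=\Theta\Theta^\top$. Summation by parts shows that $\beta_n-\Theta\sum_{-N_0<i\le n}u_i$ is centered Gaussian with variance at most $C$. The sums $\Omega^{-1/2}\Theta\sum_{-N_0<i\le n}u_i$ form a standard Gaussian random walk. Interpolating with independent Brownian bridges, we write them as $B(n+N_0)$, and we count $B$ among the factors when conditioning. By Gaussian tail bounds, with probability tending to one,
\begin{equation}\label{E0}
\max_{1\le n\le N}\Big\{|z_n|+|\Delta\beta_n|+\sup_{n-1\le t\le n}|\beta_n-\Omega^{1/2}B(t+N_0)|\Big\}\le\log N .
\end{equation}
In particular, $\max_n|\beta_n|=\OP(N^{1/2})$. Given the factors, the data at different times are independent.

\begin{lemma}\label{Lfilter}
Let $\UU$ be fixed, $\delta=\delta(\UU,\HN)$, and $\lambda=\{1-1/(4R^2)\}^{1/2}$. With the convention $\beta_{n_0}=0$, the filter based on $\UU$ satisfies
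\[
(\E^\circ\|f_{n_i}-g_{n_i}\|^2)^{1/2}\le C\delta|\beta_{n_i}|+C\sum_{j=1}^i\lambda^{i-j}\big(1+|z_{n_j}|+|\beta_{n_j}-\beta_{n_{j-1}}|\big).
\]
\end{lemma}

\noindent\textbf{Proof:}
Choose $O$ with $\|U-OF\|\le\sqrt2\delta$. Since $|OF(s)|\le R$, also $\|\widetilde U-OF\|\le\sqrt2\delta$. If $\int\widetilde U\widetilde U^\top\succeq I/4$ fails, then $\sqrt2\delta>1/2$, and the claim follows from $\|f_n\|\le|\beta_n|+|z_n|$.

Otherwise put $x_i=y_i-O\beta_{n_i}$, $V_i=\widetilde U(S_{n_i1})$ and $\xi_i=Y_{n_i1}-(O\beta_{n_i})^\top V_i$. Then
\[
x_{i+1}=(I-R^{-2}V_iV_i^\top)x_i+R^{-2}\xi_iV_i-O(\beta_{n_{i+1}}-\beta_{n_i}),
\]
and $\E^\circ\xi_i^2\le C(1+|z_{n_i}|^2+\delta^2|\beta_{n_i}|^2)$. As $|V_i|\le R$, the first term has squared length at most $|x_i|^2-R^{-2}(V_i^\top x_i)^2$. Since $V_i$ is independent of $x_i$, the $\E^\circ$-mean of this bound is at most $\lambda^2\E^\circ|x_i|^2$. Minkowski's inequality and induction give
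\[
(\E^\circ|x_i|^2)^{1/2}\le C\sum_{j\le i}\lambda^{i-j}\big(1+|z_{n_j}|+|\beta_{n_j}-\beta_{n_{j-1}}|+\delta|\beta_{n_j}|\big).
\]
Insert $|\beta_{n_j}|\le|\beta_{n_i}|+\sum_{j<k\le i}|\beta_{n_k}-\beta_{n_{k-1}}|$, exchange the sums, and use $\delta\le\sqrt r$. Finally, $\|f_{n_i}-g_{n_i}\|\le R|x_i|+\sqrt2\delta|\beta_{n_i}|+|z_{n_i}|$.\hfill$\Box$

\begin{lemma}\label{Lpilot}
We have $\delta(\UU_2,\HN)=\OP(1/a)$. Put $\eta_J^2=N^{-2}+J/(Nma^2)$. There is a constant $J_0\ge1$ such that, for nonrandom $J\ge J_0$,
\[
\|\Pi_J^\perp P_JF\|=\OP(\eta_J),\qquad \|\Pi_J^\perp P_JG-G\|\le\tfrac14(J/J_0)^{-\gamma/d}+\OP(\eta_J).
\]
\end{lemma}

\noindent\textbf{Proof:}
Let the $l$th rows of $M_k$ and $M_k'$ be the means of $N^{-1/2}\beta_n^\top$ and $N^{-1/2}z_n^\top$ over the $l$th set in step 3 of Algorithm \ref{Alg1}. That set has size of order $2^{-k}N$. Since $2^{k_N}=N^{o(1)}$, \eqref{E0} and the continuity of Brownian paths give $\max_{k\le k_N}|M_k-M\Omega^{1/2}|\to0$ in probability. Here the $l$th row of $M$ is the mean of $N^{-1/2}B(t+N_0)^\top$ over $((l-1)N/r,lN/r]$. The matrix $M$ has a Lebesgue density that does not depend on $N$, so $\max_k|M_k^{-1}|=\OP(1)$.

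Let $s_k$ be the mean of $1+|z_{n_j}|^2+|\beta_{n_j}-\beta_{n_{j-1}}|^2$ along $\mathcal T_k$, with the convention of Lemma \ref{Lfilter}. Assumption \ref{A3} gives $\E s_k\le C2^k$ and $\E|M_k'|^2\le C2^k/N^2$. By Markov's inequality and a union bound, the following event has probability arbitrarily close to one for large $A$: $\max_n|\beta_n|\le AN^{1/2}$ and, for all $k\le k_N$,
\[
|M_k^{-1}|\le A,\qquad s_k\le A4^k,\qquad |M_k'|^2\le A4^k/N^2 .
\]
This event depends only on the factors, and we condition on factors that belong to it.

Put $\delta_k^2=\E^\circ\delta(\UU_k,\HN)^2$ and $E_k(J)=M_k^{-1}\overline T_k(J)-P_JF$. The space $\UU_{k+1}$ uses no data from $\mathcal T_k$. By Lemma \ref{Lfilter} and Young's convolution inequality, the mean of $\E^\circ\|f_n-g_n\|^2$ over $\mathcal T_k$ is therefore at most $C_A(4^k+N\delta_{k+1}^2)$. The terms $T_n(g_n,J)-P_Jf_n$ are martingale differences along $\mathcal T_k$, and $\E^\circ\overline T_k(J)=M_kP_JF+M_k'P_JG$. So \eqref{T} gives
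\begin{equation}\label{stage}
\E^\circ\|E_k(J)\|^2\le C_A\Big\{\frac{4^k}{N^2}+\frac{2^kJ}{Nm}\Big(\frac{4^k}N+\delta_{k+1}^2\Big)\Big\}.
\end{equation}
For $k\ge2$, take $J=4^{-k}a^{d/\alpha}$, which lies in $[1,4^{-k}Nm]$. The space $\UU_k$ contains the coordinates of $P_JF+E_k(J)$, so $\delta(\UU_k,\HN)\le\|F-P_JF\|+\|E_k(J)\|$. As $a^2\le N$, we obtain
\[
\delta_k^2\le C_A\big(C^ka^{-2}+2^{-k}\delta_{k+1}^2\big).
\]
Iterating from $\delta_{k_N+1}^2\le r$ yields
\[
\delta_2^2\le a^{-2}\sum_{k\ge2}(CC_A)^k\,2^{1-k(k-1)/2}+rC_A^{k_N}2^{-k_N^2/2}.
\]
The series converges, and the last term is at most $N^{-2+o(1)}$. This proves the first claim.

Now \eqref{stage} with $k=1$ gives $\|E_1(J)\|=\OP(\eta_J)$. The projector $\Pi_J^\perp$ annihilates $\check F=P_JF+E_1(J)$, which proves the second claim. Let $J_0$ be so large that $\|F-P_JF\|\le1/4$ for $J\ge J_0$, uniformly over the class. If $\|E_1(J)\|\le1/4$, then the Gram matrix of $\check F$ is at least $I/4$. Since $\langle P_JF_k,P_JG_l\rangle=\langle F_k,P_JG_l-G_l\rangle$, we get
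\[
\|(I-\Pi_J^\perp)P_JG\|\le2\Big|\int_D\check F(P_JG)^\top\Big|\le CJ^{-\gamma/d}+C\|E_1(J)\|.
\]
If $\|E_1(J)\|>1/4$, the resulting bound is trivial. Adding $\|G-P_JG\|$ and enlarging $J_0$ proves the third claim.\hfill$\Box$

\medskip\noindent\textbf{Proof of Proposition \ref{P1}:}
\emph{Step 1: the weights.} Condition on factors that satisfy \eqref{E0}. Within a block, $\beta_n$ varies by at most $p\ell\log N=o(a)$. Let $x$ be the maximum of $|\beta_n|\vee a$ over the block. By Chebyshev's inequality, $|Y_{n1}-\beta_n^\top F(S_{n1})|>a/12$ has probability $o(1)$. Hence $|Y_{n1}|>(R+1)x$ has probability $o(1)$.

The variable $|\beta_n^\top F(S_{n1})|$ has second moment $|\beta_n|^2$ and is bounded by $R|\beta_n|$. So it is at least $|\beta_n|/2$ with probability at least $3/(4R^2)$. If $x>a$, then $|\beta_n|\ge2x/3$ throughout the block, and $|Y_{n1}|\ge x/4$ has probability at least $1/(2R^2)$. By Hoeffding's inequality, $x/4\le\widehat x\vee a\le(R+1)x$ except with probability $2e^{-c\ell}=o(1/N)$. A union bound over the blocks proves (a). It also shows that $\widehat\mu_i:=\mu(\widehat x)\asymp\mu(|\beta_n|)$ on the block of $i$.

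\emph{Step 2: block averages.} Define
\[
v_i=\sum_{j=0}^i\lambda^{i-j}\sum_{n=(j-1)p+1}^{(j+1)p}(1+|z_n|+|\Delta\beta_n|).
\]
Every stretch of the Gaussian sequence $(\Delta\beta_n,z_n)$ has a covariance matrix of operator norm at most $C$. The $4$-norm of a vector is $1$-Lipschitz for the Euclidean distance. By Gaussian concentration, a stretch of length $p(\ell+1)$ thus has $4$-norm at most $C\ell^{1/4}+C(\log N)^{1/2}$, except with probability $N^{-2}$. By the Hanson--Wright inequality \citep{RV2013}, the mean of $z_{t_i+h}z_{t_i}^\top$ over a block differs from $C_h$ by more than $t\in(0,1)$ with probability at most $Ce^{-c\ell t^2}$. Take $t=\ell^{-1/8}$, use union bounds, and apply Minkowski's inequality to the sum defining $v_i$. With probability tending to one, every block then has $\sum_iv_i^4\le C\ell$ and lagged means within $o(1)$ of $C_h$.

Write $\Av$ for the average over $\mathcal I$ with weights $\widehat w_i/\widehat W$. Since the weights are constant on blocks, we conclude that
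\begin{equation}\label{blocks}
\Av v_i^4\le C,\qquad \Av z_{t_i+h}z_{t_i}^\top=C_h+o(1),\quad 1\le h\le H.
\end{equation}

\emph{Step 3: variance.} Let $\mathcal F$ be generated by the factors and the data at times congruent to $0$ or $1$ modulo $p$. We work on the event in $\mathcal F$ on which \eqref{E0} and the conclusions of Steps 1 and 2 hold, $\max_n|\beta_n|\le AN^{1/2}$, and the $\OP$ bounds of Lemma \ref{Lpilot} hold with constant $A$, for both $J$ and $J_0$. Its probability is arbitrarily close to one for large $A$.

Given $\mathcal F$ and the two filters, the $Z_{ih}$, $i\in\mathcal I$, $0\le h\le H$, are independent. Their means are $\overline Z_{i0}=\Pi_{J_0}^\perp P_{J_0}f_{t_i}$ and $\overline Z_{ih}=\Pi_J^\perp P_Jf_{t_i+h}$, which are $\mathcal F$-measurable. For $n$ in frame $i$ we have $(1+|\beta_n|^2)\eta_J^2\le C_A(1+J/\widehat\mu_i)/N$, and likewise for $J_0$. Also $1/\widehat\mu_i\le C_AN/a^2$. With $\check G=\Pi_{J_0}^\perp P_{J_0}G$ and $h\ge1$, Lemma \ref{Lpilot} therefore gives
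\begin{equation}\label{means}
\|\overline Z_{ih}-z_{t_i+h}^\top G\|\le C_Av_i\Big\{qJ^{-\gamma/d}+\Big(\frac{1+J/\widehat\mu_i}N\Big)^{1/2}\Big\},\qquad
\|\overline Z_{i0}-z_{t_i}^\top\check G\|\le\frac{C_A}a .
\end{equation}
By Lemma \ref{Lfilter}, both predictors $g$ of frame $i$ satisfy $\E(\|f_n-g\|^2\mid\mathcal F)\le C_Av_i^2m/\widehat\mu_i$ for all $n$ in that frame. Here the initial term of the filter is at most $\lambda^\ell AN^{1/2}=o(1)$, because the first block was discarded. From \eqref{T} and \eqref{means},
\[
\E(\|Z_{ih}\|^2\mid\mathcal F)\le C_Av_i^2(1+J/\widehat\mu_i),\qquad \E(\|Z_{i0}\|^2\mid\mathcal F)\le C_Av_i^2(1+1/\widehat\mu_i).
\]
The product of these bounds is at most $C_Av_i^4/\widehat w_i$. Given $\mathcal F$ alone, $Z_{i0}$ and $Z_{ih}$ are independent, since they use different filters. The summands of $\widehat\Gamma$ from different frames are uncorrelated given $\mathcal F$, by the first two sentences of the preceding paragraph. Hence
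\[
\E\big\{\|\widehat\Gamma-\E(\widehat\Gamma\mid\mathcal F)\|_\hs^2\,\big|\,\mathcal F\big\}\le C_A\widehat W^{-1}\Av v_i^4\le C_A\widehat W^{-1}.
\]

\emph{Step 4: bias and signal.} Define $\Gamma$ like $\widehat\Gamma$, with $\overline Z_{i0}$ in place of $Z_{i0}$ and $z_{t_i+h}^\top G$ in place of $Z_{ih}$. We have $1+J/\widehat\mu_i\le2/\widehat w_i$ and $\Av(N\widehat w_i)^{-1}\le\widehat W^{-1}$. By \eqref{blocks}, \eqref{means} and the Cauchy--Schwarz inequality,
\[
\|\E(\widehat\Gamma\mid\mathcal F)-\Gamma\|_\hs\le C_A\Av\big[v_i^2\{qJ^{-\gamma/d}+(N\widehat w_i)^{-1/2}\}\big]\le C_A(qJ^{-\gamma/d}+\widehat W^{-1/2}).
\]
If $q=0$, then $\Gamma=0$, and (b) follows.

If $q\ge1$, the range of $\Gamma$ lies in $\HS$. By \eqref{blocks} and \eqref{means}, $\Av z_{t_i+h}\overline Z_{i0}=C_h\check G+o(1)$. Also $\|\check G-G\|\le1/2$. For every unit vector $y$,
\[
\|\Gamma^*(y^\top G)\|^2=\sum_{h=1}^H\|y^\top\Av z_{t_i+h}\overline Z_{i0}\|^2\ge\frac14\sum_{h=1}^H|C_h^\top y|^2-o(1)\ge\frac1{5L}.
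\]
This gives the lower bound on $\|\widehat\Gamma\|_\hs$. The projector $\widehat\Pi$ on $\hHS$ minimizes $\|(I-\Pi)\widehat\Gamma\|_\hs$ among projectors of rank $q$. Comparing it with the projector on $\HS$, we obtain
\[
(5L)^{-1/2}\,\delta(\hHS,\HS)\le\|(I-\widehat\Pi)\Gamma\|_\hs\le2\|\widehat\Gamma-\Gamma\|_\hs ,
\]
which completes the proof of (c).\hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem \ref{T1}(a):}
We first show that, for nonrandom $J\ge J_0$,
\begin{equation}\label{What}
W(J)/\widehat W=\OP(1).
\end{equation}
In Case (ii), this follows from Proposition \ref{P1}(a) and $\max_n|\beta_n|=\OP(N^{1/2})$.

In Case (i), note that $w_J$ is constant on $[0,a]$ and then decreases to zero. Thus $W(J)=\int_a^\infty\E\tau(x)\,|w_J'(x)|\,\mathrm dx$. The retained frames cover $[0,N]$ apart from a set of length at most $2p\ell$. By Proposition \ref{P1}(a) and \eqref{E0}, with probability tending to one,
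\[
\widehat W\ge c\int_a^\infty\{\tau(x)-2p\ell\}_+\,|w_J'(x)|\,\mathrm dx .
\]
Give $[a,\infty)$ the probability measure $\E\tau(x)|w_J'(x)|\,\mathrm dx/W(J)$. By \eqref{tight} and Markov's inequality, the set $\{x:\tau(x)\ge\E\tau(x)/A\}$ has measure at least $1/2$, with probability arbitrarily close to one for large $A$. Since $\E\tau(x)\ge ca^2$ for $x\ge a$, and $\ell=o(a^2)$, this proves \eqref{What}.

If $W(1)<1$, then $\rho_N=1$ and there is nothing to prove. Otherwise $W(J_N\vee J_0)\ge W(J_N)/J_0=\rho_N^{-2}/J_0$, and Proposition \ref{P1}(c) gives the result.\hfill$\Box$

\medskip
The lower bounds use two more lemmas. We write $\TV$ for total variation distance.

\begin{lemma}\label{LTV}
Let $\xi$ be a random vector with independent coordinates, each the sum of a standard normal variable and an independent bounded variable. Put $\kappa_i=\kappa(\xi_i)$. Let $V$ and $V'$ be Gaussian vectors, possibly degenerate, independent of $\xi$. Suppose that their means differ by $(\Delta_i)$ and their covariance matrices by $(\Delta_{ij})$, where $\Delta_{ii}=0$ for all $i$. Then
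\[
4\,\TV(\xi+V,\xi+V')^2\le\sum_i\kappa_i\Delta_i^2+\sum_{i<j}\kappa_i\kappa_j\Delta_{ij}^2 .
\]
\end{lemma}

\noindent\textbf{Proof:}
The density $\mathsf p$ of $\xi$ is a positive Schwartz function. Let $V_t$, $0\le t\le1$, be Gaussian with linearly interpolated mean and covariance, and let $\mathsf p_t$ be the density of $\xi+V_t$. Taking Fourier transforms shows that $\partial_t\mathsf p_t$ is the convolution of the law of $V_t$ with $-\sum_i\Delta_i\partial_i\mathsf p+\sum_{i<j}\Delta_{ij}\partial_i\partial_j\mathsf p$. Hence
\[
\|\partial_t\mathsf p_t\|_{L^1}\le\E\Big|-\sum_i\Delta_i\psi_i+\sum_{i<j}\Delta_{ij}\psi_i\psi_j\Big|,\qquad \psi_i=(\partial_i\mathsf p/\mathsf p)(\xi).
\]
The $\psi_i$ are independent and centered, with variances $\kappa_i$, so all the terms are orthogonal. Apply the Cauchy--Schwarz inequality and integrate over $t$.\hfill$\Box$

\medskip
We now construct random trend loadings that give each observation its own independent error. Call a function even or odd according to its behavior under the reflection $s^*=(1-s_1,s_2,\dots,s_d)$. Index the $Nm$ observations by $i$, and let $n(i)$ be the time of observation $i$. Take the measurement errors $e_i$ to be standard normal.

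\begin{lemma}\label{Lmask}
There is an even random function $\Xi:D\to\mathbb R^r$, independent of the design and the errors, with coordinates in $\mathcal C^\alpha(C)$ and $\sup|\Xi|\le C/a$, that has the following property. Fix $b_1,\dots,b_N\in\mathbb R^r$ with $|b_n|\le AN^{1/2}$, and put $\mu_n=\mu(|b_n|)$. Given the design and some of the coefficients of $\Xi$, the variables $b_{n(i)}^\top\Xi(S_i)+e_i$ equal known constants plus variables $\xi_i$ as in Lemma \ref{LTV}. Their Fisher informations satisfy
\[
\E(\kappa_i\mid S_i)\le C_A\frac{\mu_{n(i)}}m,\qquad \E(\kappa_i\kappa_j\mid S_i)\le C_A\frac{\mu_{n(i)}\mu_{n(j)}}{m^2},\quad i\ne j .
\]
\end{lemma}

\noindent\textbf{Proof:}
If $a=N^{1/2}$, take $\Xi=0$; then $\kappa_i=1\le A^2\mu_{n(i)}/m$. Otherwise $a=(Nm)^{\alpha/d}$ and $\alpha<d/2$. Let $\nu$ be the midpoint of $(\alpha/d,1/2)$, and set
\[
\Xi(s)=\frac1a\sum_Q(Nm|Q|)^\nu\,\theta_Q\,\{\varphi_Q(s)+\varphi_Q(s^*)\}.
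\]
The sum runs over the dyadic cubes $Q\subset D$ of volume $|Q|\le1/(Nm)$. Each $\varphi_Q$ is a rescaled copy of one smooth function with values in $[0,1]$; it equals $1$ on $Q$ and vanishes outside the interior of the concentric cube of three times the side. The coordinates of the $\theta_Q\in\mathbb R^r$ are i.i.d.\ with density $\cos^2(\pi x/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. The cubes of one size contribute at most $C(Nm|Q|)^\nu/a$ to the supremum norm, and at most $C(Nm|Q|)^{\nu-\alpha/d}$ to the H\"older norm. Summing over the sizes gives the stated bounds on $\Xi$.

Put
\[
\chi_{ij}=Nm\min\{|S_i-S_j|_\infty,|S_i-S_j^*|_\infty\}^d,\qquad \chi_i=\min\big\{1,\min_{j\ne i}\chi_{ij}\big\}.
\]
Let $Q_i$ be the largest dyadic cube that contains $S_i$ and has side at most $\frac12\{\chi_i/(Nm)\}^{1/d}$. Then $4^{-d}\chi_i\le Nm|Q_i|\le1$, and $\varphi_{Q_i}$ vanishes at $S_j$ and $S_j^*$ for all $j\ne i$. So the $Q_i$ are distinct, and $\theta_{Q_i}$ affects observation $i$ only. Condition on the design and on all other $\theta_Q$. What remains is $\xi_i=e_i+c_ib_{n(i)}^\top\theta_{Q_i}$, with a known $c_i\ge c\chi_i^\nu/a$. Keeping only $e_i$, or only the term with the largest coordinate of $b_{n(i)}$ in absolute value, gives
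\[
\kappa_i\le\min\{1,\,C\chi_i^{-2\nu}\mu_{n(i)}/m\}.
\]

For $x\le1$, the event $\chi_{ij}\le x$ has probability at most $Cx/(Nm)$ given all points but $S_j$. By a union bound, $\chi_j\le x$ has probability at most $Cx$, either given $S_j$ or given all points but $S_j$. Since $2\nu<1$, both conditional means of $\chi_j^{-2\nu}$ are at most $C$. This proves the first bound.

For the second, let $\chi_i'$ be $\chi_i$ computed without the point $S_j$. Then $\chi_i^{-2\nu}\le(\chi_i')^{-2\nu}+\chi_{ij}^{-2\nu}\one\{\chi_{ij}\le1\}$. Using $\kappa_j\le1$ with the last term,
\[
\kappa_i\kappa_j\le C\frac{\mu_{n(i)}}m\Big[\frac{\mu_{n(j)}}m(\chi_i')^{-2\nu}\chi_j^{-2\nu}+\chi_{ij}^{-2\nu}\one\{\chi_{ij}\le1\}\Big].
\]
Integrate first over $S_j$, and then over the other points except $S_i$. The bracket has conditional mean at most $C\mu_{n(j)}/m+C/(Nm)$. Finally, $1/(Nm)\le A^2\mu_{n(j)}/m$.\hfill$\Box$

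\medskip
In both lower bounds, the trend component is $b_n^\top(F^0+\Xi)$. Here $b_n=B(n+N_0)$ is independent of everything else, and $F^0$ is a fixed vector of smooth, even, orthonormal functions. The Gram matrix $\Sigma$ of $F^0+\Xi$ is $I+O(1/a)$. For every value of $\Xi$, the choice $F=\Sigma^{-1/2}(F^0+\Xi)$ and $\beta_n=\Sigma^{1/2}b_n$ therefore meets the conditions on the trends in Assumptions \ref{A1} and \ref{A3}, and $F$ is orthogonal to all odd functions. It thus suffices to bound error probabilities averaged over $\Xi$.

We also fix a vector $G^0$ of $q$ smooth, odd, orthonormal functions that vanish for $1/4\le s_1\le3/4$. The stationary factors are $z_n=\tilde u_n+\tilde u_{n-1}$, with $\tilde u_n$ i.i.d.\ standard normal in $\mathbb R^q$, so that $C_1=I$.

\medskip\noindent\textbf{Proof of Theorem \ref{T1}(b):}
\emph{Step 1: the hypotheses.} Let $J=\lceil J_N^{1/d}\rceil^d$. Divide $[1/4,1/2]\times[0,1]^{d-1}$ into $J$ congruent boxes similar to it. In each box place a rescaled copy of one smooth bump of height one, supported in the interior, and extend it to an odd function. This gives $\phi_1,\dots,\phi_J$ with disjoint supports and $\|\phi_l\|^2=c_0/J$, where $0<c_0\le1/2$. Let $\sigma=c_1J^{-\gamma/d}$, with $c_1\le1$ chosen below. For $\omega\in\{-1,1\}^J$ put
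\[
G_1^\omega=(1-c_0\sigma^2)^{1/2}G_1^0+\sigma\sum_l\omega_l\phi_l,\qquad G_k^\omega=G_k^0\ \ (k\ge2),\qquad \varepsilon_n=\sum_l\zeta_{nl}\phi_l,
\]
with i.i.d.\ standard normal $\zeta_{nl}$. These models belong to $\mathcal P_q$. Because the supports are disjoint, $G_1^\omega(s)^2$ does not depend on $\omega$. If $\omega$ and $\omega'$ differ in $k$ places, their loading spaces satisfy
\begin{equation}\label{sep}
\delta(\HH_\omega,\HH_{\omega'})^2=1-(1-2c_0\sigma^2k/J)^2\ge2c_0\sigma^2k/J .
\end{equation}

\emph{Step 2: the path.} There is a constant $A$ such that, with probability at least $c$,
\begin{equation}\label{path}
\max_{0\le n\le N}|b_n|\le AN^{1/2},\qquad \max_{1\le n\le N}|b_n-b_{n-1}|\le a,\qquad \sum_{n=1}^Nw_J(|b_n|)\le AW(J).
\end{equation}
Indeed, the second condition has probability tending to one. In Case (i), $\E w_J(|B(t)|)$ is nonincreasing in $t$, so the sum has mean at most $W(J)$. Markov's inequality and Brownian scaling then handle the other two conditions. In Case (ii), they hold if $N^{1/2}\le|B(t)|\le2N^{1/2}$ on $[N,2N]$, an event of fixed positive probability. From now on we condition on a path that satisfies \eqref{path}. Then $1/4\le\mu_n/\mu_{n-1}\le4$.

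\emph{Step 3: neighboring hypotheses.} Let $\omega$ and $\omega'$ differ only in place $l$. Reveal the design, the coefficients specified in Lemma \ref{Lmask}, the factors $z_{nk}$ for $k\ge2$, the $\zeta_{nl'}$ for $l'\ne l$, and those $\tilde u_{n1}$, $0\le n\le N$, for which $\mu_n\ge1$. The revealed variables have the same law under both hypotheses. Split $z_{n1}=z_n'+z_n''$ into its revealed and hidden parts. Then $z_n'=0$ unless $\mu_n\ge1/4$, and $z_n''=0$ unless $\mu_n\le4$.

Subtract the known terms that are common to both hypotheses. Observation $i$, at time $n=n(i)$, becomes $(\xi_i+V_i)+(\zeta_{nl}+\widetilde V_n)\phi_l(S_i)$, where
\[
V_i=z_n''G_1^\omega(S_i)+\one\{\mu_n\le J\}\,\omega_l\sigma z_n'\phi_l(S_i),\qquad \widetilde V_n=\one\{\mu_n>J\}\,\omega_l\sigma z_n' .
\]
So the data are a known function of the vector with coordinates $\xi_i+V_i$ and $\zeta_{nl}+\widetilde V_n$. We apply Lemma \ref{LTV} to this vector. The variances agree under the two hypotheses, since $(G_1^\omega)^2=(G_1^{\omega'})^2$.

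By Lemma \ref{Lmask}, $\kappa(\zeta_{nl})=1$ and $\E\phi_l(S_i)^2=c_0/J$, the first sum in Lemma \ref{LTV} has expectation at most
\[
C\sigma^2\sum_{n:\,\mu_n\ge1/4}\min(1,\mu_n/J).
\]
In the second sum, $|\Delta_{ij}|\le C\sigma\{|\phi_l(S_i)|+|\phi_l(S_j)|\}$. Moreover, $\Delta_{ij}=0$ unless $|n(i)-n(j)|\le1$ and $\mu_{n(i)},\mu_{n(j)}\le4$. By Lemma \ref{Lmask}, this sum has expectation at most
\[
C\sigma^2\sum_{n:\,\mu_n\le4}\mu_n^2/J .
\]
By \eqref{weights}, both expressions are at most $C\sigma^2\sum_nw_J(|b_n|)$. Let $\PP_\omega$ be the law of the data given the path, averaged over $\Xi$. Jensen's inequality, \eqref{path} and $W(J)\le W(J_N)\le J^{2\gamma/d}$ give
\[
\TV(\PP_\omega,\PP_{\omega'})^2\le C\sigma^2W(J)\le Cc_1^2 .
\]
Choose $c_1$ so that this is at most $1/4$.

\emph{Step 4: conclusion.} We use Assouad's argument \citep[Chapter 2]{Tsybakov2009}. Draw $\omega$ uniformly, and let $\widehat\omega$ minimize $\delta(\widetilde\HH,\HH_{\widehat\omega})$. By Step 3, each coordinate of $\widehat\omega$ is wrong with probability at least $1/4$. Hence at least $J/8$ coordinates are wrong with probability at least $1/8$. In that event, the triangle inequality and \eqref{sep} give $\delta(\widetilde\HH,\HH_\omega)\ge c_0^{1/2}\sigma/4\ge c\rho_N$. Integrating over the paths that satisfy \eqref{path} completes the proof.\hfill$\Box$

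\medskip\noindent\textbf{Proof of Corollary \ref{C1}:}
Here constants may depend on the bound on $m$. We have $a\asymp N^{\min(\alpha/d,1/2)}$ and $w_J(x)\asymp J^{-1}\min(1,a^4/x^4)$. In Case (ii), this gives $JW(J)\asymp a^4/N$. In Case (i),
\[
JW(J)\asymp\int_a^\infty\E\tau(x)\,a^4x^{-5}\,\mathrm dx\asymp\E\tau(a),
\]
because $\E\tau(x)$ is nondecreasing and $\E\tau(x)/x^2=\E\Lambda_{N/x^2}$ is nonincreasing. Now use \eqref{occ} and the definition of $J_N$.\hfill$\Box$

\medskip\noindent\textbf{Proof of Corollary \ref{C2}:}
(a) Here $a=N^{1/2}$, so $W(J)\asymp N\min(1,m/J)$, and the result follows by solving for $J_N$.

(b) Put $J'=N^{d/(2\gamma)}$ and $\mu_*=\mu(N^{1/2})=m\min\{1,(Nm)^{2\alpha/d}/N\}$. The stated condition is equivalent to $J'=O(\mu_*)$. Since $W\le N$, we have $J_N\le J'$. By the monotonicity of $W(J)$ and $JW(J)$, we then have $\rho_N=O(N^{-1/2})$ exactly when $N=O(W(J'))$. If $J'=O(\mu_*)$, then $w_{J'}$ is bounded away from zero on $[0,N^{1/2}]$, and so $N=O(W(J'))$. Conversely,
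\[
w_{J'}(xN^{1/2})\le\min\{1,\max(1,x^{-2})\mu_*/J'\}.
\]
By Brownian scaling and dominated convergence, $W(J')/N\to0$ along any subsequence on which $\mu_*/J'\to0$.

(c) Since $W(1)/J\le W(J)\le W(1)$, we have $\rho_N\to0$ exactly when $W(1)\to\infty$. In Case (i), $W(1)\ge\E\tau(a)\ge ca^2$. In Case (ii), $W(1)=N\min(1,\mu_*)^2=\min\{N,(m/m_c)^{2+4\alpha/d}\}$.\hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem \ref{T2}:}
\emph{Upper bounds.} Use the test \eqref{test} with $J\to\infty$. By Proposition \ref{P1}(b), its size tends to zero. By Proposition \ref{P1}(c), its error of the second kind is at most $\PP(\widehat W<J)+o(1)$.

In part (a), $W(1)\to\infty$ by the previous proof. Take $J=W(1)^{1/3}$. Then $W(J)\ge J^2$, and $\PP(\widehat W<J)\to0$ by \eqref{What}.

In part (b) with $r=1$, take $J=\ell^{1/3}$. Suppose that $B(\cdot+N)$ has a zero within a retained block. By \eqref{E0} and Proposition \ref{P1}(a), outside an event of vanishing probability, $\widehat W\ge c\ell w_J(0)\ge c\ell/J\ge J$. By L\'evy's arcsine law, $B$ has no zero in $[1,2]$ with probability $(2/\pi)\arcsin(2^{-1/2})=1/2$. So such a block exists with probability tending to $1/2$, and $\limsup\mathcal R_N\le1/2$. For $r\ge2$, the bound $\mathcal R_N\le1$ is trivial.

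\emph{Lower bounds.} Use the trend component $b_n^\top(F^0+\Xi)$ under both hypotheses. Under the null, let $\varepsilon_n=\sqrt2\,\tilde u_n^\top G^0$. Under the alternative, let $G=G^0$, $z_n=\tilde u_n+\tilde u_{n-1}$ and $\varepsilon_n=0$. Given the design, the stationary parts of the observations are centered Gaussian. Their covariances differ only when $|n(i)-n(j)|=1$, and then by at most $C$. Condition on a path with $N^{1/2}/A\le|b_n|\le AN^{1/2}$ for all $1\le n\le N$. Lemmas \ref{LTV} and \ref{Lmask} bound the squared total variation distance between the two laws of the data by
\[
C_A\sum_{n<N}\mu_n\mu_{n+1}\le C_AN\mu(N^{1/2})^2\le C_A(m/m_c)^{2+4\alpha/d}\to0 .
\]
Therefore $\liminf\mathcal R_N\ge\PP\{1/A\le|B(t)|\le A\text{ for all }t\in[1,2]\}$. As $A\to\infty$, the right side tends to the probability that $B$ has no zero in $[1,2]$. This is $1/2$ for $r=1$. It is $1$ for $r\ge2$, since Brownian motion then does not hit points.\hfill$\Box$

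\end{document}
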